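# Maxima and Integrals as the Auxiliary Variables of Dynamic Programming for Monotone, Rearrangement Invariant Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimax control problem with additive final cost obeys a dynamic programming principle once the running maximum is added to the state. We study the converse question for criteria that are monotone, invariant under rearrangements of time, and continuous in a sense that admits the essential supremum. Suppose that the past can be summarized by $d$ continuous auxiliary variables of any kind. We prove that, near each running cost in an open dense set, the criterion is a function of $p$ maxima and $q$ integrals, with $p+q\le d$. For scalar running costs we obtain a global necessary and sufficient condition, which determines the least topological dimension of the auxiliary state up to two units. If the scalar criterion is also convex and commutes with increasing affine maps, it must be a convex combination of the maximum and the mean.

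**Key words:** *minimax problem, dynamic programming principle, auxiliary variables, occupation measure, topological dimension*

**AMS Classification:** 49L20, 49K35, 93B20, 54F45

# 1 Introduction

Many controlled systems are judged by a quantity that is not a sum of instantaneous costs, such as a peak load or the average load during the worst hours. For the maximum alone, Barron and Ishii [5] obtained a Bellman equation in the original state. This fails when a final cost is added, and Aragone, Di Marco and González [2] recovered dynamic programming by storing the past maximum in an extra variable. The same device is used for diffusions [3, 7]. An older device, the passage from a Bolza problem to a Mayer problem, stores a running integral. One may also store the whole occupation measure of the past [20], but the state then has infinite dimension.

It is natural to ask whether there are other finite dimensional devices, and which criteria admit one. In discrete time, Jones and Peet [11] build objectives with few auxiliary variables from elementary ones, and point out that there is no evident test for a given objective. Xu [22] finds the least dimension of a continuous autonomous state for linear weighted criteria.

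Here we study these questions in continuous time, for nonlinear criteria $J$ of a running cost $z(\cdot)$ with values in $\mathbb R^n$. We assume that $J$ is monotone, that it ignores the order in which the costs occur, and that it has a mild continuity property. The $d$ auxiliary variables need not be smooth or solve a differential equation, and they may depend on the order of the past. We prove three results.

- Near each running cost in an open dense set,
$$J(z)=F\Big(\operatorname*{ess\,sup}\varphi_1(z),\dots,\operatorname*{ess\,sup}\varphi_p(z),\int_0^T\!\psi_1(z)\,ds,\dots,\int_0^T\!\psi_q(z)\,ds\Big),\tag{1}$$
with continuous $\varphi_i,\psi_j$ and $p+q\le d$ (Theorem 5.1). There the given variables can be replaced by maxima and integrals without increasing their number.
- For $n=1$ we characterize globally the criteria that admit finitely many auxiliary variables (Theorem 6.1). They are functions of the minimum, the maximum and a bounded number of integrals. The integrands may change, in a compatible way, with the two extreme values.
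- If $n=1$ and $J$ is also convex and commutes with increasing affine maps, finitely many variables suffice only for convex combinations of the maximum and the mean (Corollary 6.1). The mean can be absorbed in the final cost. In this class, therefore, the problem of [2] is the only one to which a finite state augmentation applies.

These results have one dimensional ancestors in the characterizations of quasi-arithmetic means [12, 16], of the $L^p$ norms [6] and of interval semigroups [15]. Pasteczka [18] studies means computed with several registers, which he assumes to be additive. Finite summaries are known to force sums in the theory of sufficient statistics (see [4]) and, for data streams with deletions, in [14]. Maxima do not arise in those two settings. The mean and the maximum also appear in Shapiro's theorem on time consistent risk measures [19], which involves no auxiliary variables.

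Several ideas in the proofs are borrowed. The equivalence of histories is Nerode's [17]. Deriving periods from the collisions of a summary is an idea found in [14]. Topological lower bounds for summaries occur in [21, 22]. Building a cube from an irredundant set comes from the theory of topological semilattices [13].

The problem and the assumptions are given in §2, and auxiliary variables are defined in §3. We construct the integrals in §4 and the maxima in §5. Scalar costs are treated in §6. The examples of §7 show that the exceptional set, the change of integrands and the monotonicity assumption cannot be removed.

# 2 The optimization problem

## 2.1 Presentation of the problem

Let $I$ be an open interval and $K=I^n$. We use the maximum norm and put $\mathbf 1=(1,\dots,1)$. We write $x\le x'$ for the componentwise order, and $x<x'$ if all the inequalities are strict.

A *signal* is a measurable function of time with values in a compact subset of $K$. Its *occupation measure* is the image of Lebesgue measure, and its *range* is the support of that measure. Let $\mathcal M_t$ be the set of positive measures of mass $t$ with compact support in $K$. Each of them is the occupation measure of a signal on $[0,t]$.

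The problem is to minimize
$$J(z)+\Psi(y(T)),\qquad y'(s)=g(s,y(s),\alpha(s)),\qquad z(s)=f(s,y(s),\alpha(s)),\tag{2}$$
over measurable controls $\alpha$ with values in a compact set. Here $g$ is bounded, continuous and Lipschitz in $y$, $f$ is Borel with values in a compact subset of $K$, and $\Psi$ is bounded. The *criterion* $J$ is a real function of the signals on $[0,T]$. In [2], $n=1$ and $J(z)=\operatorname{ess\,sup}z$.

## 2.2 General assumptions

Unless otherwise stated, $J$ satisfies the following hypotheses.

$(H_1)$ $J(z)$ depends only on the occupation measure $\pi$ of $z$. We also write $J(\pi)$.

$(H_2)$ If $z\le z'$ a.e., then $J(z)\le J(z')$.

$(H_3)$ $J(z+r\mathbf 1)\to J(z)$ as $r\to0$. For fixed $x_1,\dots,x_m\in K$, the function $J(\sum\tau_i\delta_{x_i})$ is continuous on $\{\tau_i>0,\ \sum\tau_i=T\}$.

No continuity is required when a duration $\tau_i$ tends to zero. Thus the essential supremum is allowed.

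The *hull* of a compact set $C\subset K$ is the compact set
$$[C]=\{w:\ x\le w\le x'\text{ for some }x,x'\in C\}.$$
The closed $r$-neighborhood of $C$ is denoted by $C^r$.

**Lemma 2.1** *Let $\pi_k\to\pi$ weakly in $\mathcal M_T$. Suppose that, for every $r>0$, $\operatorname{supp}\pi_k\subset[\operatorname{supp}\pi]^r$ for large $k$. Then $J(\pi_k)\to J(\pi)$.*

**Proof.** Take a grid of small mesh $r$ whose walls are $\pi$-null. Let $A_1,\dots,A_m$ be its open cells of positive mass, and choose $x_i\in A_i$. The closures of these cells cover $\operatorname{supp}\pi$. Hence each $w\in[\operatorname{supp}\pi]^r$ satisfies $w\le x_{i(w)}+2r\mathbf 1$ for some index $i(w)$. We choose this index measurably, with $i(w)=i$ on $A_i$.

For large $k$, the map $w\mapsto x_{i(w)}+2r\mathbf 1$ sends $\pi_k$ to a measure $\sum_i\tau_{ik}\delta_{x_i+2r\mathbf 1}$ with $\tau_{ik}\ge\pi_k(A_i)$. Since $\pi_k(A_i)\to\pi(A_i)$ and the total mass is $T$, we have $\tau_{ik}\to\pi(A_i)$. If $z$ has occupation measure $\pi$, then $(H_2)$ and $(H_3)$ give
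$$\limsup_kJ(\pi_k)\le J\Big(\sum_i\pi(A_i)\delta_{x_i+2r\mathbf 1}\Big)\le J(z+3r\mathbf 1).$$
Let $r\to0$. The lower bound is symmetric. □

# 3 Auxiliary variables

## 3.1 Definition and problem reformulation

A *history* is a signal $h$ on $[0,t]$. Its concatenation with a signal $z$ on $[t,T]$ is written $h*z$. Two histories $h,h'$ on $[0,t]$ are *equivalent* if $J(h*z)=J(h'*z)$ for every $z$. We use the same word for their occupation measures $\mu,\mu'$. It then means that $J(\mu+\nu)=J(\mu'+\nu)$ for every $\nu\in\mathcal M_{T-t}$, where $\mathcal M_0=\{0\}$.

**Definition 3.1** *A memory of dimension $d$ for $J$ consists, for each $t\in(0,T)$, of a map $S_t$ from the histories on $[0,t]$ to a metric space of covering dimension at most $d$, such that:*

$(M_1)$ *on step histories with a given number of steps, $S_t$ is a continuous function of the values and of the positive durations;*

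$(M_2)$ *histories with the same image are equivalent.*

*We denote by $d(J)$ the least such $d$, with $d(J)=\infty$ if there is none.*

The main case is $S_t(h)\in\mathbb R^d$. The running maximum of [2] is a memory of dimension one. A criterion given everywhere by (1) has a memory of dimension $p+q$.

**Note 3.1** Condition $(M_2)$ is what a state augmentation requires. The optimal cost from the state $y$ at time $t$, after the history $h$, is
$$U(t,y,h)=\inf_\alpha\{J(h*z)+\Psi(y(T))\}.\tag{3}$$
Under $(M_2)$ it is a function of $(t,y,S_t(h))$. Conversely, if this is so for all data, the choice $g=0$, $\Psi=0$, $f(s,y,a)=z(s)$ gives $(M_2)$. The condition also holds for any variable that is updated from its present value and the incoming signal, and whose final value determines $J$.

## 3.2 Cubes of histories

We use Lebesgue's covering theorem [10]: if no member of a finite open cover of $[0,1]^m$ meets two opposite faces, then some point belongs to $m+1$ members.

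**Lemma 3.1** *Let $J$ have a memory of dimension $d$, let $m>d$ and $0<t<T$. Let $\mu(\xi)=\sum_i\tau_i(\xi)\delta_{x_i(\xi)}\in\mathcal M_t$, $\xi\in[0,1]^m$, be a finite sum in which $\tau_i>0$ and $x_i$ are continuous. Then $\mu(\xi)$ and $\mu(\xi')$ are equivalent for some $\xi,\xi'$ lying on opposite faces.*

**Proof.** Arrange the steps in a fixed order and apply $S_t$. This gives a continuous map on the cube. Suppose that opposite faces always have disjoint images. These images are compact, so they are at positive distance.

The image of the cube has finite open covers of arbitrarily small mesh in which each point belongs to at most $d+1$ members. The inverse image of such a cover contradicts Lebesgue's theorem. Hence two points on opposite faces have the same image, and $(M_2)$ applies. □

**Remark 3.1** All our necessary conditions use the memory only through Lemma 3.1. They remain valid under a weaker hypothesis: for each $t$, each $\varepsilon>0$ and each compact set of values, there is a map satisfying $(M_1)$, into a space of dimension at most $d$, for which equal images imply $|J(h*z)-J(h'*z)|\le\varepsilon$.

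Indeed, let $\varepsilon\to0$ while the compact sets exhaust $K$. The resulting pairs $(\xi,\xi')$ have a limit point, and Lemma 2.1 shows that it gives equivalent measures.

# 4 The integral variables

## 4.1 Perturbations that do not change the criterion

For a nonempty compact set $C\subset K$, let $P(C)=\{\pi\in\mathcal M_T:C\subset[\operatorname{supp}\pi]\}$. Let $L(C)$ be the set of finite signed measures $\eta$ on $C$, of total mass zero, such that
$$J(\pi+s\eta)=J(\pi)\quad\text{whenever }s\in\mathbb R\text{ and }\pi,\ \pi+s\eta\in P(C).\tag{4}$$
Let $W(C)$ be the space of continuous functions $\psi$ on $C$ with $\int\psi\,d\eta=0$ for all $\eta\in L(C)$. It contains the constants.

**Lemma 4.1** *Let $\eta$ be a signed measure of mass zero on $C$, and $\rho\ne0$ a finite positive measure on $C$. Suppose that, for every $\varepsilon>0$, $J(\pi+s\eta)=J(\pi)$ whenever $0\le s\le\varepsilon$ and both $\pi$ and $\pi+s\eta$ are elements of $\mathcal M_T$ that dominate $\varepsilon\rho$. Then $\eta\in L(C)$.*

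**Proof.** Let $\bar\rho$ be the multiple of $\rho$ of mass $T$, and let $\pi$ and $\pi'=\pi+s\eta$ belong to $P(C)$. For $0<\theta<1$, all the measures on the segment from $(1-\theta)\pi+\theta\bar\rho$ to $(1-\theta)\pi'+\theta\bar\rho$ dominate $\theta\bar\rho$. Moving in small steps, we see that $J$ is constant on this segment. Let $\theta\to0$ and use Lemma 2.1. □

**Proposition 4.1**

(a) *$L(C)$ is the set of all signed measures on $C$ that annihilate $W(C)$.*

(b) *If $C\subset C'$, then $L(C)\subset L(C')$ and $W(C')|_C\subset W(C)$.*

(c) *If $\dim W(C)<\infty$ and $C\subset C'\subset[C]$, then $W(C')|_C=W(C)$.*

(d) *If $\dim W(C)<\infty$, then $W(C^r)|_C=W(C)$ for all small $r>0$.*

**Proof.** (a) Fix a probability measure $\rho_0$ with support $C$. Clearly $L(C)$ is stable under scalar multiplication. Let $\eta,\eta'\in L(C)$ and $\rho=\rho_0+|\eta|+|\eta'|$. If $\pi\ge\varepsilon\rho$ and $0\le s\le\varepsilon$, the measures $\pi$, $\pi+s\eta$ and $\pi+s\eta+s\eta'$ dominate $\varepsilon\rho_0$. They belong to $P(C)$, so $J$ takes the same value on them. By Lemma 4.1, $\eta+\eta'\in L(C)$.

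Now let $\eta_k\in L(C)$ converge weakly\* to $\eta$. The sequence is bounded, so we may assume that the negative parts $\eta_k^-$ converge to some $\sigma$. Put $\rho=\rho_0+\sigma$, take $\pi$ and $s$ as in Lemma 4.1, and define
$$\pi_k=\pi+s(\eta_k^--\sigma)+s\big(\sigma(C)-\eta_k^-(C)\big)\rho_0 .$$
For large $k$, both $\pi_k$ and $\pi_k+s\eta_k$ have mass $T$ and dominate $\varepsilon\rho_0/2$. Hence $J(\pi_k)=J(\pi_k+s\eta_k)$. Their supports equal $\operatorname{supp}\pi=\operatorname{supp}(\pi+s\eta)$, so Lemma 2.1 gives $J(\pi)=J(\pi+s\eta)$. Thus $\eta\in L(C)$.

In the dual of a separable Banach space, a weakly\* sequentially closed convex set is weakly\* closed (Krein–Šmulian theorem, [8, §V.12]). A weakly\* closed subspace equals its double annihilator, which proves (a).

(b) This follows from $P(C')\subset P(C)$.

In (c) and (d) the restricted space has finite dimension. It therefore suffices to show that every signed measure $\eta$ on $C$ that annihilates it belongs to $L(C)$.

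(c) By (a), $\eta\in L(C')$. Since $P(C')=P(C)$, we get $\eta\in L(C)$.

(d) The spaces $W(C^r)|_C$ increase as $r$ decreases, so they are constant for small $r$. If $\eta$ annihilates this constant space, then $\eta\in L(C^r)$ for all small $r$. Let $\pi,\pi+s\eta\in P(C)$, and let $\rho_r\in\mathcal M_T$ have support $C^r$. Then
$$J\big((1-r)\pi+r\rho_r\big)=J\big((1-r)(\pi+s\eta)+r\rho_r\big).$$
Let $r\to0$ and use Lemma 2.1. □

## 4.2 The number of integrals

We write $\|\cdot\|$ for the total variation norm of a measure.

**Lemma 4.2** *Let $E\subset K$ be finite and $t_k\downarrow0$. Let $\beta_k\ne\beta_k'$ be signed measures of mass zero on $E$, with norms at most $t_k$. Suppose that $J(\pi+\beta_k)=J(\pi+\beta_k')$ for every finitely supported $\pi\in\mathcal M_T$ that gives mass greater than $t_k$ to each point of $E$. Then every limit point $\eta$ of $(\beta'_k-\beta_k)/\|\beta'_k-\beta_k\|$ belongs to $L(E)$.*

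**Proof.** Put $\eta_k=\beta_k'-\beta_k$, and pass to a subsequence defining $\eta$. Let $s>0$, and let $\pi,\pi+s\eta\in\mathcal M_T$ be finitely supported and charge every point of $E$. Put $N_k=\lfloor s/\|\eta_k\|\rfloor$.

For large $k$, the hypothesis applies to $\pi+j\eta_k-\beta_k$ for $0\le j<N_k$. Hence $J(\pi+N_k\eta_k)=J(\pi)$. By $(H_3)$, $J(\pi+s\eta)=J(\pi)$.

To remove the assumption of finite support, approximate the part of $\pi$ outside $E$ by finitely supported measures of the same mass carried by $\operatorname{supp}\pi$, and use Lemma 2.1. Then apply Lemma 4.1 with the counting measure on $E$. □

**Theorem 4.1** *If $J$ has a memory of dimension $d$, then $\dim W(C)\le d+1$ for every nonempty compact $C\subset K$.*

**Proof.** Suppose that $\psi_0=1,\psi_1,\dots,\psi_{d+1}\in W(C)$ are linearly independent. They are independent on some finite set $E\subset C$. Choose signed measures $\kappa_j$ on $E$ such that $(\int\psi_i\,d\kappa_j)$ is the identity matrix. For $u\in[0,1]^{d+1}$ put $\kappa(u)=\sum_{j\ge1}u_j\kappa_j$.

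Let $\mu_t$ be the uniform measure of mass $t$ on $E$, and choose $\varepsilon>0$ with $\varepsilon\|\kappa(u)\|<t/|E|$ for all $u$. By Lemma 3.1, the measures $\mu_t+\varepsilon\kappa(u)$ and $\mu_t+\varepsilon\kappa(u')$ are equivalent for some $u\ne u'$. Adding $\nu=\pi-\mu_t$, we obtain the hypothesis of Lemma 4.2 for $\varepsilon\kappa(u)$ and $\varepsilon\kappa(u')$.

Letting $t\to0$, we find a nonzero combination of $\kappa_1,\dots,\kappa_{d+1}$ in $L(E)\subset L(C)$. Such a combination cannot annihilate all the $\psi_j$. □

# 5 The maximum variables

**Theorem 5.1** *Let $J$ satisfy $(H_1)$–$(H_3)$ and have a memory of dimension $d$. Let $z^0$ be a signal on $[0,T]$ and $\varepsilon_0>0$. Then there exist*

- *a signal $z^*$ with $\|z^*-z^0\|_\infty<\varepsilon_0$, which is continuous if $z^0$ is continuous,*
- *a neighborhood $\mathcal U$ of the range of $z^*$ in the Hausdorff metric,*
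- *continuous functions $\varphi_1,\dots,\varphi_p,\psi_1,\dots,\psi_q$ on $K$, with $p+q\le d$,*

*with the following property. For $0<t\le T$, two histories on $[0,t]$ with ranges in $\mathcal U$ are equivalent whenever they give the same values to*
$$\operatorname*{ess\,sup}_{[0,t]}\varphi_i(h)\quad(1\le i\le p),\qquad\int_0^t\psi_j(h)\,ds\quad(1\le j\le q).$$
*In particular, (1) holds, for some function $F$, in a uniform neighborhood of $z^*$.*

Thus the signals near which (1) holds with $p+q\le d$ form an open dense set for the uniform norm. This is true both among all signals and among continuous signals.

**Proof.** We first find a region in which the integrands do not change. There we measure the effect of visiting a point when its contribution to the integrals is cancelled. We then show that this effect is described by at most $d-q$ maxima.

*Step 1. Choice of the integrands.*

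Call a signal $z$ *admissible* if $\|z-z^0\|_\infty<\varepsilon_0$ and, in case $z^0$ is continuous, $z$ is continuous. By Theorem 4.1 we can choose an admissible $z^1$ whose range $C$ makes $\dim W(C)=q+1$ as large as possible. By Proposition 4.1(d), there are $r>0$ and $\psi_0=1,\psi_1,\dots,\psi_q\in W(C^r)$ whose restrictions form a basis of $W(C)$. We extend them continuously to $K$.

For $\lambda>0$, take a finite set $\Lambda\subset C$ such that every point of $C$ is at distance less than $\lambda$ from $\Lambda$. Put
$$B=\{c\pm\lambda\mathbf 1:c\in\Lambda\},$$
$$V=\bigcup_{c\in\Lambda}\Big(\{w:c-\lambda\mathbf 1<w<c+2\lambda\mathbf 1\}\cup\{w:c-2\lambda\mathbf 1<w<c+\lambda\mathbf 1\}\Big).$$
Then $V$ is open, $B\cup C\subset V$ and $C\subset[B]$. We fix $\lambda$ so small that $V\subset C^r$, that $\|z^1-z^0\|_\infty+3\lambda<\varepsilon_0$, and that $\psi_0,\dots,\psi_q$ are independent on $B$. The last condition can be met because $B$ tends to $C$ in the Hausdorff metric.

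For each $w\in V$ choose one of the above boxes containing it. Let $b(w)\in B$ be the corner $c-\lambda\mathbf 1$ for a box of the first kind, and $c+\lambda\mathbf 1$ for a box of the second kind. Then $b(w)<w$ or $w<b(w)$. The segment joining these two points, and the open box having them as corners, lie in $V\cap[B\cup\{w\}]$.

Let $D\subset V$ be finite. Consider the diagonals from $c-\lambda\mathbf 1$ to $c+\lambda\mathbf 1$, $c\in\Lambda$, and the segments from $b(w)$ to $w$, $w\in D$. By Note 5.1 below, some admissible signal has a range $C'$ that contains all these segments and is contained in their union with $C$. Then $B\cup D\subset C'\subset[B\cup D]$. By Proposition 4.1(c) and the choice of $z^1$,
$$\dim W(B\cup D)\le\dim W(C')\le q+1.$$
By Proposition 4.1(b), $W(B\cup D)$ contains the restrictions of $\psi_0,\dots,\psi_q$, so it is their span.

Call a signed measure *neutral* if it annihilates $\psi_0,\dots,\psi_q$. We have proved that
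$$\text{for finite }D\subset V,\text{ every neutral measure on }B\cup D\text{ belongs to }L(B\cup D).\tag{5}$$

*Step 2. A closure operator.*

Choose signed measures $\kappa_0,\dots,\kappa_q$ on $B$ such that $(\int\psi_i\,d\kappa_j)$ is the identity matrix. For $w\in V$, the measure
$$e_w=\delta_w-\sum_{j=0}^q\psi_j(w)\kappa_j$$
is neutral. Let $\Omega$ be the set of finitely supported $\pi\in\mathcal M_T$ that charge every point of $B$. For $\pi\in\Omega$ and finite $D\subset V$, define
$$J_D(\pi)=J(\pi+\eta),$$
where $\eta$ is a neutral measure on $B\cup D$ such that $\pi+\eta$ gives positive mass to every point of $B\cup D$. One such measure is $s\sum_{w\in D}e_w$, with $s>0$ small. By (5), the value does not depend on $\eta$.

The definition has three immediate consequences. First, $J_D(\pi)=J(\pi)$ if $\pi$ charges every point of $D$. Second, $J_D(\pi)=J_D(\pi')$ if $\pi,\pi'\in\Omega$ differ by a neutral measure on $B\cup D$. Third,
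$$J_{D\cup D'}(\pi)=J_D\Big(\pi+s\sum_{w\in D'}e_w\Big)\quad\text{for small }s>0.\tag{6}$$

Write $D\sim D'$ if $J_D=J_{D'}$ on $\Omega$. By (6), this relation is preserved when the same finite set is added to both sides. Put
$$\operatorname{cl}D=\{w\in V:D\cup\{w\}\sim D\}.$$
It follows that $\operatorname{cl}D$ contains $D$ and increases with $D$. A finite set $D'$ is contained in $\operatorname{cl}D$ if and only if $D\cup D'\sim D$. Moreover, $D\sim D'$ if and only if $\operatorname{cl}D=\operatorname{cl}D'$. We need two further properties.

(P1) $V\cap[B\cup D]\subset\operatorname{cl}D$.

(P2) For each $m\ge0$, the relation $w\in\operatorname{cl}\{w_1,\dots,w_m\}$ is closed in $V^{m+1}$.

For (P1), let $w\in V\cap[B\cup D]$ and let $\sigma=\pi+\eta$ be a measure defining $J_D(\pi)$. For small $s>0$, both $\sigma$ and $\sigma+se_w$ belong to $P(B\cup D\cup\{w\})$. Then (5) gives $J_D(\pi)=J_{D\cup\{w\}}(\pi)$.

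For (P2), note that $J_{\{w_1,\dots,w_m\}}(\pi)=J(\pi+s\sum_ie_{w_i})$, even if some of the points coincide. One small $s$ serves for all the points, and Lemma 2.1 shows that this expression is continuous in $(w_1,\dots,w_m)$.

*Step 3. The inequality $p+q\le d$.*

Call $X=\{x_1,\dots,x_p\}\subset V$ *irredundant* if $x_i\notin\operatorname{cl}X_i$ for each $i$, where $X_i=X\setminus\{x_i\}$. We claim that then $p+q\le d$.

Suppose that $p+q>d$. Choose $\pi_i\in\Omega$ with $J_X(\pi_i)\ne J_{X_i}(\pi_i)$. For $\xi\in[0,1]^p$ and $u\in[0,1]^q$ put
$$\gamma_i(\xi)=(1-\xi_i)\,b(x_i)+\xi_ix_i,\qquad\Gamma(\xi)=\{\gamma_1(\xi),\dots,\gamma_p(\xi)\},\qquad\kappa(u)=\sum_{j=1}^qu_j\kappa_j .$$
Let $\mu_t$ be the uniform measure of mass $t$ on $B$, and let
$$\mu(\xi,u)=\mu_t+\varepsilon\kappa(u)+\varepsilon\sum_{i=1}^pe_{\gamma_i(\xi)}.$$
We take $\varepsilon=\varepsilon(t)>0$ so small that the terms containing the $\kappa_j$ have norms of sum less than $t/|B|$, for all $(\xi,u)$.

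By Lemma 3.1, there are $(\xi,u)$ and $(\xi',u')$, on opposite faces of $[0,1]^{p+q}$, whose measures are equivalent. Add to both the measure $\nu=\pi-\mu_t+s\sum_{w\in D}e_w$, with $s>0$ small. We obtain
$$J_{D\cup\Gamma(\xi)}\big(\pi+\varepsilon\kappa(u)\big)=J_{D\cup\Gamma(\xi')}\big(\pi+\varepsilon\kappa(u')\big)\tag{7}$$
for every finite $D\subset V$ and every $\pi\in\Omega$ that gives mass greater than $t$ to each point of $B$.

Suppose first that $u\ne u'$ along a sequence $t\to0$. Take $D=X$ in (7). By (P1), $X\cup\Gamma(\xi)\sim X\sim X\cup\Gamma(\xi')$. Hence $J(\pi+\varepsilon\kappa(u))=J(\pi+\varepsilon\kappa(u'))$ whenever $\pi$ also charges every point of $X$. Lemma 4.2 gives a nonzero combination of $\kappa_1,\dots,\kappa_q$ in $L(B\cup X)$. This is impossible, because the $\psi_j$ belong to $W(B\cup X)$.

Therefore $u=u'$ for all small $t$. After exchanging the two points if necessary, $\xi_i=0$ and $\xi'_i=1$ for some $i$. By (P1),
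$$X_i\cup\Gamma(\xi)\sim X_i,\qquad X_i\cup\Gamma(\xi')\sim X.$$
For small $t$ we may take $D=X_i$ and $\pi=\pi_i-\varepsilon\kappa(u)$ in (7). This gives $J_{X_i}(\pi_i)=J_X(\pi_i)$, a contradiction. The claim is proved.

*Step 4. Construction of the functions $\varphi_i$.*

Fix an irredundant set $X=\{x_1,\dots,x_p\}$ of the largest possible size, possibly empty. By Step 3, $p+q\le d$. Every finite $D\subset V$ has a subset $D'\sim D$ with at most $p$ points, since a minimal such subset is irredundant.

For $\varrho>0$, let $O_0$ be the open $\varrho$-neighborhood of $B$, and $O_i$ that of $x_i$. By (P1), $X\cap B=\emptyset$. Thus for small $\varrho$ these $p+1$ sets are disjoint subsets of $V$. We claim that, for small $\varrho$ and $1\le i\le p$,
$$O_i\cap\operatorname{cl}D=\emptyset\quad\text{for every finite }D\subset\bigcup_{0\le j\le p,\ j\ne i}O_j.\tag{8}$$
Otherwise there are counterexamples with $\varrho\to0$, and we may take them with $|D|\le p$. Along a subsequence, $i$ and $|D|$ are fixed and the points of $D$ converge to points of $B\cup X_i$. By (P2) and (P1), $x_i\in\operatorname{cl}(B\cup X_i)=\operatorname{cl}X_i$, which is false. We fix $\varrho$ for which (8) holds.

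Let $D\subset\bigcup_{j\ge0}O_j$ be finite and meet each of $O_1,\dots,O_p$. Take $D'\subset D$ with $D'\sim D$ and $|D'|\le p$. By (8), $D'$ meets each of $O_1,\dots,O_p$. So it consists of exactly one point from each of them. We use this fact twice.

For $D=X\cup\{w\}$ with $w\in O_0$, it gives $D'=X$. Therefore $O_0\subset\operatorname{cl}X$.

For $D=X_i\cup\{w,w'\}$ with $w,w'\in O_i$, it shows that any two points of $O_i$ are comparable for the relation
$$w\preceq_iw'\iff w\in\operatorname{cl}(X_i\cup\{w'\}).$$
This relation is transitive, since it means that $\operatorname{cl}(X_i\cup\{w\})\subset\operatorname{cl}(X_i\cup\{w'\})$. It is closed by (P2). By Debreu's theorem [9], a closed total preorder on a second countable space is represented by a continuous real function. So there is a continuous $\omega_i$ on $O_i$ such that $w\preceq_iw'$ if and only if $\omega_i(w)\le\omega_i(w')$.

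Let $O_i'$ be the open $\varrho/2$-neighborhood of $x_i$. Let $\chi_i:K\to[0,1]$ be continuous, equal to $1$ on $O'_i$, and with compact support in $O_i$. Define
$$\varphi_i=\chi_i\cdot\big(\omega_i-\omega_i(x_i)\big)_+,\qquad G=\operatorname{int}(\operatorname{cl}X)\cup O_1'\cup\dots\cup O_p',$$
where $\varphi_i$ is extended by zero outside $O_i$. We claim that, for nonempty finite $D,D'\subset G$,
$$\max_D\varphi_i=\max_{D'}\varphi_i\ \text{ for all }i\quad\Longrightarrow\quad X\cup D\sim X\cup D'.\tag{9}$$
Indeed, let $w'\in D'\setminus\operatorname{cl}X$. Then $w'\in O_i'$ for some $i$, and $\omega_i(w')>\omega_i(x_i)$. There is $w\in D$ with $\varphi_i(w)\ge\varphi_i(w')>0$. Hence $w\in O_i$ and
$$\omega_i(w)-\omega_i(x_i)\ge\varphi_i(w)\ge\varphi_i(w')=\omega_i(w')-\omega_i(x_i).$$
So $w'\preceq_iw$. This proves $D'\subset\operatorname{cl}(X\cup D)$, and (9) follows by symmetry.

*Step 5. Conclusion.*

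Let $\mathcal U$ be the family of compact sets $E\subset G$ such that, for each $x\in B\cup X$, there are $w,w'\in E$ with $w<x<w'$. It is open in the Hausdorff metric.

The set $G$ contains a neighborhood of $B\cup X$. By (P1) it contains the open cubes $\{|w-c|<\lambda\}$, $c\in\Lambda$, which cover $C$. It also contains the open boxes with corners $b(x_i)$ and $x_i$. Therefore $G$ contains the diagonals of Step 1, the segments from $b(x_i)$ to $x_i$, and short segments of direction $\mathbf 1$ centered at the points of $B\cup X$. Note 5.1, applied to these segments, gives an admissible signal $z^*$ with range in $\mathcal U$.

Let $\mu,\mu'\in\mathcal M_t$ have supports in $\mathcal U$. Suppose that each $\varphi_i$ has the same maximum on the two supports, and each $\psi_j$ the same integral. Let $\nu\in\mathcal M_{T-t}$.

Choose finitely supported $\mu_k\to\mu$, $\mu_k'\to\mu'$ and $\nu_k\to\nu$, each with the mass of its limit and carried by the support of its limit. We also require the supports of $\mu_k$ and $\mu_k'$ to contain a maximizer of each $\varphi_i$ on $\operatorname{supp}\mu$ and $\operatorname{supp}\mu'$, respectively. Let $\beta\in\mathcal M_T$ be uniform on $B\cup X$, fix $0<\theta<1$, and put
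$$\sigma_k=\theta\beta+(1-\theta)(\mu_k+\nu_k),\qquad\sigma'_k=\theta\beta+(1-\theta)\Big(\mu'_k+\nu_k+\sum_{j=1}^qc_{jk}\kappa_j\Big),$$
where $c_{jk}=\int\psi_j\,d(\mu_k-\mu'_k)\to0$. For large $k$ both measures belong to $\Omega$.

Let $D=X\cup\operatorname{supp}\mu_k$ and $D'=X\cup\operatorname{supp}\mu_k'$. By (9), $D\sim D\cup D'\sim D'$. Moreover, $\sigma_k-\sigma'_k$ is a neutral measure on $B\cup D\cup D'$. Consequently
$$J(\sigma_k)=J_D(\sigma_k)=J_{D\cup D'}(\sigma_k)=J_{D\cup D'}(\sigma_k')=J_{D'}(\sigma_k')=J(\sigma_k').$$
Let $k\to\infty$ and then $\theta\to0$. Lemma 2.1 applies to both limits. For the second one we use that $B\cup X$ lies in the hulls of $\operatorname{supp}\mu$ and of $\operatorname{supp}\mu'$. We obtain $J(\mu+\nu)=J(\mu'+\nu)$.

The last assertion is the case $t=T$, since uniformly close signals have ranges that are close in the Hausdorff metric. □

**Note 5.1** *For each $c\in\Lambda$, let $\Gamma_c$ be a connected finite union of segments that contains $c$ and lies within distance $2\lambda$ of $c$. Then some admissible signal has a range that contains $\bigcup_c\Gamma_c$ and is contained in $C\cup\bigcup_c\Gamma_c$.*

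**Proof.** If continuity is not required, choose disjoint sets of positive measure, one for each $c$, on which $|z^1-c|<\lambda$. On the set corresponding to $c$, replace $z^1$ by a function with range $\Gamma_c$.

If $z^1$ is continuous, choose times $s_c$ with $z^1(s_c)=c$, and disjoint intervals containing them on which $|z^1-c|<\lambda$. Insert at time $s_c$ a loop that covers $\Gamma_c$, and rescale time inside that interval.

In both cases the signal changes by at most $3\lambda$. □

# 6 Scalar running costs

In this section $n=1$. The hull of the range of $z$ is then $[a,b]$, where $a=\operatorname{ess\,inf}z$ and $b=\operatorname{ess\,sup}z$. This gives results without an exceptional set.

## 6.1 Characterization of the criteria with finite memory

**Theorem 6.1** *Let $n=1$ and let $J$ satisfy $(H_1)$–$(H_3)$. Then $d(J)<\infty$ if and only if there are an integer $q$ and, for each $[a,b]\subset I$, a vector space $W_{ab}$ of continuous functions on $[a,b]$, such that:*

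(i) *$W_{ab}$ contains the constants and has dimension at most $q+1$;*

(ii) *$W_{a'b'}|_{[a,b]}\subset W_{ab}$ whenever $[a,b]\subset[a',b']$;*

(iii) *$J(z)$ is determined by $a=\operatorname{ess\,inf}z$, $b=\operatorname{ess\,sup}z$ and the integrals $\int_0^T\psi(z)\,ds$, $\psi\in W_{ab}$.*

*If $q(J)$ is the least such $q$, then*
$$q(J)\le d(J)\le q(J)+2,$$
*and there is a memory with values in $\mathbb R^{2q(J)+5}$.*

**Proof.** If $d(J)<\infty$, take $W_{ab}=W([a,b])$. Theorem 4.1 gives (i) with $q=d(J)$. Proposition 4.1(b) gives (ii), and Proposition 4.1(a) with (4) gives (iii).

Conversely, assume (i)–(iii). Let $\eta$ be a signed measure on $[a,b]$ that annihilates $W_{ab}$. Two measures $\pi,\pi+s\eta\in P([a,b])$ have supports with the same hull $[a',b']\supset[a,b]$. By (ii) and (iii), $J$ takes the same value on them. Thus $\eta\in L([a,b])$. It follows that $W([a,b])\subset W_{ab}$, so $\dim W([a,b])\le q+1$.

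For each pair of rationals $r<r'$ in $I$, choose a basis $(\psi_{rr'j})_j$ of $W([r,r'])$. For $\mu\in\mathcal M_t$ carried by $[a,b]$, put
$$\Phi(a,b,\mu)=\Big(a,\ b,\ \Big(\min\{a-r,\,r'-b\}_+\int\psi_{rr'j}\,d\mu\Big)_{r,r',j}\Big)\in\mathbb R^2\times\mathbb R^{\mathbb N},$$
where a coordinate is zero when its first factor vanishes. This map is continuous for weak convergence and the product topology. Define $S_t(h)$ by taking the extreme values and the occupation measure of $h$. Then $(M_1)$ holds.

By Proposition 4.1(b) and (d), knowing $\Phi(a,b,\mu)$ is the same as knowing $a$, $b$ and the integrals of the functions of $W([a,b])$. If $\mu,\mu'$ are the occupation measures of two histories with the same image, then $\mu-\mu'\in L([a,b])$. Also, $\mu+\nu$ and $\mu'+\nu$ belong to $P([a,b])$ for every $\nu\in\mathcal M_{T-t}$. This gives $(M_2)$.

To bound the dimension we use three theorems from [10].

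- If a continuous map from a compact metric space to $\mathbb R^2$ has fibers of dimension at most $q$, its domain has dimension at most $q+2$.
- A separable metric space that is a countable union of closed sets of dimension at most $m$ has dimension at most $m$.
- A separable metric space of dimension at most $m$ embeds in $\mathbb R^{2m+1}$.

When $[a,b]$ is restricted to a compact subinterval of $I$, the image of $\Phi$ is compact. Its fiber over $(a,b)$ is a convex set of dimension at most $q$, because the mass of $\mu$ is fixed. Hence the whole image has dimension at most $q+2$ and embeds in $\mathbb R^{2q+5}$. □

## 6.2 Dynamic programming equation

The memory just constructed is recursive. When a history is prolonged, the interval $[a,b]$ grows. By Proposition 4.1(b), the past integrals of the new integrands are linear functions of the stored integrals, including the integral of $1$. Thus the auxiliary state $\rho(t')$ is determined by $\rho(t)=\rho$ and the signal on $[t,t']$.

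By $(M_2)$, the optimal cost (3) can be written $U(t,y,h)=v(t,y,S_t(h))$. Splitting the control at time $t'$, we obtain
$$v(t,y,\rho)=\inf_\alpha v\big(t',y(t'),\rho(t')\big),\qquad 0<t<t'\le T.$$
The final condition is $v(T,y,S_T(z))=J(z)+\Psi(y)$. So the reformulation of [2] extends to all the criteria of Theorem 6.1. By Note 3.1, no other scalar criterion satisfying $(H_1)$–$(H_3)$ admits such a reformulation, valid for all data, with a finite dimensional state satisfying $(M_1)$.

## 6.3 Invariant criteria

Under an invariance assumption, the integrands are explicit and do not depend on $(a,b)$. The proof localizes a classical argument on translation invariant spaces (see [1]).

**Theorem 6.2** *Let $n=1$, $I=\mathbb R$, and let $J$ satisfy $(H_1)$–$(H_3)$. Assume that $J(z)=J(z')$ implies $J(z+c)=J(z'+c)$ for all $c\in\mathbb R$. If $d(J)<\infty$, then for all signals*
$$J(z)=F\Big(\operatorname*{ess\,inf}z,\ \operatorname*{ess\,sup}z,\ \int_0^T\psi_1(z)\,ds,\dots,\int_0^T\psi_q(z)\,ds\Big),\qquad q\le d(J),$$
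*where $1,\psi_1,\dots,\psi_q$ span a translation invariant space of real exponential polynomials.*

**Proof.** By hypothesis, $W([a+c,b+c])$ is the translate of $W([a,b])$. Let $a<b$. By Proposition 4.1(d), there is a column $\psi$ of functions of $W([a-r,b+r])$ whose restrictions form a basis of $W([a,b])$. For $0\le c\le r$ we then have
$$\psi(x+c)=A(c)\psi(x),\qquad x\in[a,b],$$
with a continuous matrix $A(c)$ and $A(0)=\mathrm{Id}$.

For small $\varepsilon>0$, the matrix $A_\varepsilon=\int_0^\varepsilon A(c)\,dc$ is invertible, and $A_\varepsilon\psi(x)=\int_x^{x+\varepsilon}\psi$. Hence $\psi$ is $C^1$ on $[a,b]$ and
$$\psi'=A_\varepsilon^{-1}\big(A(\varepsilon)-\mathrm{Id}\big)\psi .$$
So $W([a,b])$ is the restriction of a translation invariant space of exponential polynomials of the same dimension.

This space depends only on $b-a$. By analyticity and Proposition 4.1(b), it increases as $b-a$ decreases. The union $\mathcal E$ of these spaces therefore has dimension at most $d(J)+1$. The formula follows from Theorem 6.1(iii), applied with $W_{ab}=W([a,b])$. □

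**Remark 6.1** If $I=(0,\infty)$ and $J$ is positively homogeneous, the theorem applies to $z\mapsto J(e^z)$. The integrands are then real combinations of the functions $x^\gamma(\log x)^k$, $\gamma\in\mathbb C$.

**Corollary 6.1** *Let $n=1$ and $I=\mathbb R$. Let $J$ be convex, satisfy $(H_1)$ and $(H_2)$, and verify $J(\lambda z+c)=\lambda J(z)+c$ for $\lambda>0$, $c\in\mathbb R$. Then $d(J)<\infty$ if and only if, for some $\theta\in[0,1]$,*
$$J(z)=\theta\operatorname*{ess\,sup}z+\frac{1-\theta}T\int_0^Tz\,ds.\tag{10}$$

**Proof.** Sufficiency is clear. For necessity we begin with an estimate. Let $z$ be constant on a set $A$, and let $N$ be a positive integer. Let $z'$ be obtained by lowering $z$ by at most $\ell$ on a subset of $A$ of measure at most $|A|/N$. Then
$$J(z)-\ell/N\le J(z')\le J(z).\tag{11}$$
Indeed, divide $A$ into sets $A_1,\dots,A_N$ of equal measure, with that subset inside $A_1$. The signals $z-\ell1_{A_i}$ have the same occupation measure, and their average is at least $z-\ell/N$. Convexity and monotonicity give $J(z')\ge J(z-\ell1_{A_1})\ge J(z)-\ell/N$.

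A small change of positive durations is a succession of short transfers of time between two values. Hence (11) implies the second part of $(H_3)$. The first part is immediate.

Let $d(J)<\infty$. The space $\mathcal E$ in the proof of Theorem 6.2 is now invariant under dilations too. Its finite set of exponents is invariant under multiplication by every $\lambda>0$. So $\mathcal E$ consists of polynomials, of degree at most $m$, say, with $m\ge1$.

Let $\pi,\pi'\in\mathcal M_T$ be finitely supported, with the same maximum and the same mean. For large $R$, let $\eta_R=\sum_{i=1}^{m+1}c_i\delta_{-iR}$ have the same moments of orders $0,\dots,m$ as $\pi'-\pi$. The weights solve the Vandermonde system
$$\sum_ic_i(-i)^j=R^{-j}\int x^j\,d(\pi'-\pi),\qquad0\le j\le m.$$
The right side vanishes for $j=0,1$, so $c_i=O(R^{-2})$.

Put $\rho_R=\sum_i(|c_i|+R^{-2})\delta_{-iR}$. Let $\sigma_R$ and $\sigma'_R$ be the measures $\pi+\eta_R+\rho_R$ and $\pi'+\rho_R$, normalized to mass $T$. They have the same extreme values and the same moments up to order $m$. Hence $J(\sigma_R)=J(\sigma_R')$.

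Move the new atoms of $\sigma_R$ to the lowest atom of $\pi$. By (11), with $\ell=O(R)$ and $N$ of order $R^2$, this changes $J$ by $O(1/R)$. The resulting measure has the same support as $\pi$ and tends to $\pi$. Thus $J(\sigma_R)\to J(\pi)$, and likewise $J(\sigma'_R)\to J(\pi')$. We conclude that $J(\pi)=J(\pi')$.

So on signals with finitely many values, $J$ depends only on the maximum and the mean. Affine equivariance gives (10), where $\theta$ is the value of $J$ on a signal equal to $1$ and to $-1$ during equal times. Convexity gives $\theta\ge0$ and monotonicity gives $\theta\le1$. Finally, $J$ is $1$-Lipschitz for the uniform norm, so (10) holds for every signal. □

For example, the average of $z$ over the worst fraction $\beta\in(0,1)$ of the time satisfies these hypotheses and is not of the form (10). It has no finite dimensional memory, even in the approximate sense of Remark 3.1.

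# 7 Examples

## 7.1 The integrands may have to change

Let $n=1$, $I=\mathbb R$, $b=\operatorname{ess\,sup}z$ and
$$J(z)=b+\frac{\operatorname{dist}(b,\mathbb Z)}T\int_0^T\min\{(z-\lfloor b\rfloor)_+,1\}\,ds.$$
As a function of two independent arguments $b$ and $z$, the right side is continuous and nondecreasing in each. So $(H_1)$–$(H_3)$ hold. Its two terms, computed on $[0,t]$, form a memory. The integral restarts from zero whenever the maximum passes an integer.

Suppose that $J$ were a function of the extreme values and of the integrals of fixed functions $\psi_1,\dots,\psi_q$. Compare step signals with extreme values $0$ and $k+\frac12$. We find that some element of the span of $1,\psi_1,\dots,\psi_q$ equals $(x-k)_+$ on $[0,k+\frac12]$. These elements, $k=0,1,2,\dots$, are linearly independent, which is impossible. The dependence on $(a,b)$ in Theorem 6.1 is therefore necessary.

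## 7.2 The exceptional set may be nonempty

Let $K=\mathbb R^2$, with coordinates $u=x_1+x_2$ and $w=x_1-x_2$. Let $E=\{0\}\cup\{4^{-k}:k\ge1\}$, $\gamma(w)=\operatorname{dist}(w,E)$ and $r_k=4^{-k-1}$. For a signal put
$$M=\operatorname{ess\,sup}\big(u+\gamma(w)\big),\qquad m=\operatorname{ess\,inf}\big(u-\gamma(w)\big),\qquad R=\max\{M,-m\}.$$
Let $\epsilon_k=1$ if the signal spends positive time in $\Delta_k=\{|u|+|w-4^{-k}|<r_k\}$, and $\epsilon_k=0$ otherwise. Define
$$J=M+m+Q,\qquad Q=\sum_{k\ge1}3^{-k}\epsilon_k\,(r_k-R)_+ .$$

If $R<r_k$, the signal stays in the union of the sets $\{|u|+|w-e|<r_k\}$, $e\in E$. The set $\Delta_k$ is at positive distance from the others, and none of its points is comparable with a point of the others. Hence each term of $Q$ is continuous for the uniform norm, and $(H_1)$, $(H_3)$ hold. It also follows that, if $z\le z'$, one sequence $(\epsilon_k)$ can be used to compute both $J(z)$ and $J(z')$. For a fixed sequence, $J$ is nondecreasing in $M$ and $m$, which are nondecreasing in $z$. So $(H_2)$ holds.

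Each positive number $3^{-k}(r_k-R)_+$ exceeds the sum of the following ones. Thus $(M,m,Q)$ determines every $\epsilon_k$ with $r_k>R$, and it is a memory in $\mathbb R^3$.

However, (1) holds in no neighborhood of the zero signal, whatever $p$ and $q$ are. Take a step signal whose values are the centers of $p+q+2$ sets $\Delta_k$ of large index. Keep one maximizer of each $\varphi_i$. The remaining values carry a nonzero signed measure that annihilates $1,\psi_1,\dots,\psi_q$. Change their durations in this direction until one vanishes. The maxima and the integrals are unchanged, but $J$ decreases.

## 7.3 Monotonicity cannot be omitted

Let $n=1$, and let $\varphi$ be continuous on $I$ and monotone on no interval. Enumerate the pairs $(r_k,\Delta_k)$ in which $r_k$ is rational and $\Delta_k$ is a connected component of $\{\varphi<r_k\}$. With $R=\operatorname{ess\,sup}\varphi(z)$ and $\epsilon_k$ as above, put
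$$J(z)=\sum_k2^{-k}\epsilon_k\min\{(r_k-R)_+,1\}.$$
Since $\epsilon_k$ is locally constant where $R<r_k$, hypotheses $(H_1)$ and $(H_3)$ hold. The number $R$ and the terms of the series form a memory. For fixed $R$, each term has at most two possible values. By the dimension theorems used in §6.1, with $\mathbb R$ in place of $\mathbb R^2$, this memory has dimension at most one.

Nevertheless, (1) holds on no nonempty open set. Such a set contains a signal with finitely many values, among which a single value $x$ maximizes $\varphi$. Every interval around $x$ contains, for each $m$, points
$$w_1<w_1'<\dots<w_m<w_m'\qquad\text{with }\max_i\varphi(w_i)<\min_i\varphi(w_i').$$
This follows by induction. There is a subinterval of $(w_1,w_1')$ on which $\varphi$ lies strictly between these two numbers. Since $\varphi$ is not nondecreasing there, one more pair can be inserted.

Choose the interval small, and replace the value $x$ by $w_1,\dots,w_m$. For a rational $r$ between the two numbers we have $R<r$. Each of $w_2,\dots,w_m$ is then the only value of the signal in its component of $\{\varphi<r\}$. As in §7.2, for large $m$ one of them can be suppressed without changing $R$, the maxima or the integrals. This decreases $J$.

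# Conclusions

For criteria satisfying $(H_1)$–$(H_3)$, the running maximum of [2] and the running integral account for finite state augmentation. Any $d$ continuous auxiliary variables can be replaced, locally on an open dense set, by at most $d$ variables of these two types. For scalar running costs the description is global and has a converse.

We have not obtained a global necessary and sufficient condition for $n\ge2$, nor the exact value of $d(J)$ for $n=1$. Criteria that depend on the order in which the costs occur are outside the scope of these results.
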